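# Large Dimensional Kernel Ridge Regression: Where the Phenomena of Product Kernels End

Claude

*Autonomous unpublished manuscript*

## Abstract

For product kernels in dimension $d$ with $n\asymp d^\gamma$ samples and fixed $\gamma$, Zhou, Li, Cheng and Lin (2026) established the *minimax optimality* of kernel ridge regression (KRR) under source conditions $s\le1$, a *saturation effect* for $s>1$, *periodic plateaus*, and *multiple descent* of the convergence rate. We determine how far these conclusions extend in $\gamma$ when the factors of the kernel have unequal scales, as for the Gaussian kernel on anisotropic Gaussian data. We show that: $i)$ optimality for $s\le1$ fails as soon as $\gamma\to\infty$, by a factor $e^{\Theta(\gamma)}$; $ii)$ optimality returns, for all $s\le2$, at a sharp threshold $\gamma\asymp\ln d$ given by a Kullback–Leibler formula; $iii)$ the plateaus end at an earlier explicit threshold; $iv)$ for non-lattice scales, multiple descent ends at a sharp threshold $\gamma\asymp\ln^2d$ determined by a theta function.

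## 1 Introduction

Kernel ridge regression behaves differently in fixed and in growing dimension. In fixed dimension with polynomial eigenvalue decay, the minimax risk is a power of the sample size $n$. Under standard assumptions, KRR attains it for source conditions up to $s=2$ (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020).

On the sphere with $n\asymp d^\gamma$, KRR already saturates for $s>1$. The minimax risk also stalls on periodic intervals of $\gamma$, and its exponent in $n$ oscillates (Lu et al., 2023; Zhang et al., 2025). Zhou et al. (2026) obtained the same rates for products of one-dimensional kernels whose eigenvalues decay geometrically with ratios $r_i\asymp1/d$.

Their class has a feature with no counterpart on the sphere: the ratios $r_i$ need not be equal. For fixed $\gamma$ this affects only constants. However, an eigenvalue of degree $p$ is a product of $p$ ratios, so the differences accumulate. This leads to our question: *how large can $\gamma$ be before each large dimensional phenomenon stops?*

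### 1.1 Contributions and Related Works

We let $\gamma=\ln n/\ln d$ tend to infinity at any speed $d^{o(1)}$.

**Minimax optimality is lost and then recovered** We prove that the optimality for $s\le1$ cannot be extended to slowly diverging $\gamma$, however KRR is tuned. The loss becomes a power of $d$ when $\gamma\asymp\ln d$. Past an explicit threshold, KRR is optimal up to a constant for every $s\le2$. The early saturation therefore ends at a quasi-polynomial sample size (Theorem 3.3).

**Sharp ends of the plateaus and of multiple descent** We compute the exact length of the plateaus (Theorem 3.4). We also find the limiting shape of the rate curve when $\gamma\asymp\ln^2d$, where it changes from oscillating to monotone (Theorem 3.5).

**Comparison with earlier work** The papers above on large dimensions keep $\gamma$ fixed, as do the Pinsker bound of Lu et al. (2024) and the learning curves of Lu et al. (2026). The closest work on anisotropy is by Wortsman and Loureiro (2025) and Rizzi et al. (2026). They show that a power-law covariance reshapes the spectrum and damps the variance peaks, with bounded degrees and a diverging condition number. Here the condition number is bounded and the degree grows. It is known that ridge can be much worse than spectral truncation (Dhillon et al., 2013); our contribution is to locate where this happens for product kernels.

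Reading the logarithm of a tensor product eigenvalue as a sum of independent variables is an idea from approximation theory (Lifshits and Tulyakova, 2006; Khartov and Limar, 2021). We combine it with the tilting of Bahadur and Ranga Rao (1960). Our reduction from risks to eigenvalues uses standard arguments (Pinsker, 1980; Hsu et al., 2014; Zhou et al., 2026).

**Notations** All limits are as $d\to\infty$. We write $L=\ln d$, $x_+=\max\{x,0\}$, $\mathbb N=\{0,1,\dots\}$, and $|\alpha|=\sum_i\alpha_i$. The relation $a\sim b$ means $a/b\to1$. Constants in $O,\lesssim,\asymp$ do not depend on $d$.

## 2 Preliminaries

We observe $n$ independent copies of $(x,y)$, where $x\sim\mu$, $y=f(x)+\epsilon$, and $\epsilon\sim N(0,1)$ is independent of $x$. The kernel $k=k_d$ has a separable RKHS $\mathcal H$, positive eigenvalues $\mu_\alpha$, and eigenfunctions $e_\alpha$ that are orthonormal in $L^2=L^2(\mu)$.

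**Assumption 2.1 (product spectrum).** The eigenvalues are indexed by $\alpha\in\mathbb N^d$. For a constant $C_0$ and numbers $\theta_i\in[C_0^{-1},C_0]$, which may depend on $d$,
$$\sup_xk(x,x)\le C_0,\qquad C_0^{-1}\le\frac{\mu_\alpha}{\prod_i(\theta_i/d)^{\alpha_i}}\le C_0 .$$

This covers the bounded product kernels of Zhou et al. (2026), with $r_i=\theta_i/d$.

**Assumption 2.2 (unequal scales).** The empirical distribution of $\theta_1,\dots,\theta_d$ converges weakly to a law $\nu$ that is not a point mass. Also, $\min_i\ln\theta_i\to\xi_-$ and $\max_i\ln\theta_i\to\xi_+$.

These limits always exist along a subsequence, so the real restriction is that $\nu$ is not a point mass.

Fix $0<s\le2$ and let $\mathcal B_s=\{\sum_\alpha f_\alpha e_\alpha:\sum_\alpha\mu_\alpha^{-s}f_\alpha^2\le1\}$. The KRR estimator $\hat f_\lambda$ minimizes $n^{-1}\sum_i(y_i-g(x_i))^2+\lambda\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$. We compare the minimax risk with the risk of optimally tuned KRR:
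$$M(n)=\inf_{\hat f}\sup_{f\in\mathcal B_s}\mathbb E\|\hat f-f\|_{L^2}^2,\qquad K(n)=\inf_{\lambda>0}\sup_{f\in\mathcal B_s}\mathbb E\|\hat f_\lambda-f\|_{L^2}^2 .$$

**Assumption 2.3 (sample size).** The exponent $\gamma=\ln n/\ln d$ satisfies
$$\gamma\to\infty,\qquad \gamma=d^{o(1)},\qquad \frac{\gamma}{(1+s)\ln d}\to\rho\in[0,\infty].$$

Assumptions 2.1–2.3 are in force throughout.

## 3 Main Results

The thresholds are expressed through the tilts of $\nu$.

**Definition 3.1.** Let $\Lambda(a)=\ln\int\theta^a\,\nu(\mathrm d\theta)$ and $\nu_a(\mathrm d\theta)=\theta^ae^{-\Lambda(a)}\nu(\mathrm d\theta)$. Let $\bar\theta$ be the largest point in the support of $\nu$. Define
$$D(b,a)=\mathrm{KL}(\nu_b\|\nu_a)=\Lambda(a)-\Lambda(b)+(b-a)\Lambda'(b),$$
$$\rho_{\rm sat}=\max_{0\le a\le1}\frac{1-a}{\mathrm{KL}(\nu_2\|\nu_a)},\qquad \rho_{\rm pl}=\max_{0\le a\le1}\frac{1-a}{-\ln\nu_a(\{\bar\theta\})},$$
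with $\rho_{\rm pl}=0$ if $\nu$ has no atom at $\bar\theta$. For $\rho<\infty$ and $b\in\{2,\infty\}$, define
$$G_b(u)=\max_{j\in\mathbb Z}\ \inf_{0\le a<b}\{j+a(u-j)+\rho\Lambda(a)\},\qquad \beta(u)=\max_{w\in\mathbb Z-\rho[\xi_-,\xi_+]}\{-sw-2(u-w)_+\}.$$

As $b$ grows beyond $a$, $D(b,a)$ increases strictly to $-\ln\nu_a(\{\bar\theta\})$. Hence $0\le\rho_{\rm pl}<\rho_{\rm sat}<\infty$.

**Theorem 3.2 (exact rates).** *Let $\rho<\infty$ and $n=d^{(1+s)p+\varphi+o(1)}/p!$, where $\varphi\in\mathbb R$ is fixed and the integers $p\to\infty$ satisfy $p/L\to\rho$. Let $u_\varphi=\inf\{u:G_\infty(u)+su\ge\varphi\}$, and let $u'_\varphi$ be any solution of $G_2(u)-\beta(u)=\varphi$. Then*
$$M(n)=d^{-sp-su_\varphi+o(1)},\qquad K(n)=d^{-sp+\beta(u'_\varphi)+o(1)}.$$

**Elaboration of Theorem 3.2** When $\rho=0$ we have $G_\infty(u)=\lfloor u\rfloor$, and on $[0,1]$ we have $G_2(u)=(2u-1)_+$ and $\beta(u)=-\min\{2u,s\}$. For $0\le\varphi\le1+s$ this gives
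$$su_\varphi=\min\{\varphi,s\},\qquad -\beta(u'_\varphi)=\min\{\varphi,(\varphi+1)/2,s\}.\tag{1}$$
These are the exponents of Zhou et al. (2026). When $\rho>0$, the exponents depend on $\nu$.

The fixed-$\gamma$ pattern has period $1+s$ in $\gamma$. We therefore measure the efficiency of KRR over one period:
$$\mathcal E(n)=\max_{n\le m\le nd^{1+s}}\frac{K(m)}{M(m)}.$$

**Theorem 3.3 (optimality and saturation).**

*(i) If $0\le\rho<\rho_{\rm sat}$, then*
$$\ln\mathcal E(n)\asymp\begin{cases}\gamma,&0<s\le1,\\ \ln d,&1<s\le2.\end{cases}$$

*(ii) If $\rho_{\rm sat}<\rho\le\infty$, then $\mathcal E(n)=O(1)$ for every $0<s\le2$.*

*Remark.* The lower bound in (i) is witnessed by a single target on which every $\lambda>0$ fails. For $s\le1$ the failure is caused by the unequal scales. If all $\theta_i$ are equal, the bound (9) below gives $\mathcal E(n)=O(1)$ throughout.

We say that a *plateau of length $h>0$* occurs if some sequence $m$ with $\ln m\sim\ln n$ satisfies $M(\lceil md^h\rceil)\ge d^{-o(1)}M(m)$. By (1), the longest plateaus have length one when $\rho=0$.

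**Theorem 3.4 (plateaus).** *Let $0<\rho\le\infty$. A plateau of length $h>0$ occurs if and only if*
$$h\le\max_{0\le a\le1}\{1-a+\rho\ln\nu_a(\{\bar\theta\})\}.$$
*In particular, plateaus occur if and only if $\rho<\rho_{\rm pl}$.*

As in Zhou et al. (2026), multiple descent means oscillation of the exponent $R(m)=\ln M(m)/\ln m$. Put $v=\Lambda''(1)$, $\vartheta_\infty\equiv1$, and
$$\vartheta_\tau(u)=\frac1{\sqrt{2\pi\tau}}\sum_{j\in\mathbb Z}e^{-(u-j)^2/(2\tau)}=1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau}\cos(2\pi ju).$$

**Theorem 3.5 (multiple descent).** *Suppose that $\mu_\alpha=\mu_0\prod_i(\theta_i/d)^{\alpha_i}$, and that under $\nu$ the law of $\ln\theta$ is non-lattice, that is, not supported on an arithmetic progression. Suppose that*
$$\frac{v\gamma}{(1+s)\ln^2d}\to\tau\in(0,\infty].$$
*Then there is $n_0=nd^{O(1)}$ such that, locally uniformly in $u\in\mathbb R$,*
$$(\ln n)\Big[R\big(\lceil n_0d^{(1+s)u}\rceil\big)-R(n_0)\Big]\longrightarrow\frac s{1+s}\Big[\ln\frac{\vartheta_\tau(u)}{\vartheta_\tau(0)}-u\Big].\tag{2}$$
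*The equation $\max_u\vartheta_\tau'(u)/\vartheta_\tau(u)=1$ has a unique root $\tau_*\approx0.129$. For $\tau<\tau_*$, the limit in (2) rises and falls in every period. For $\tau\ge\tau_*$, it is strictly decreasing.*

## 4 Applications to Large Dimensional Gaussian KRR

Let $k(x,x')=\exp(-\|x-x'\|^2/(2d))$ and $x\sim N(0,\Sigma)$, where the eigenvalues $\sigma_i^2$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. By Rasmussen and Williams (2006, Section 4.3),
$$\mu_\alpha=\prod_i(1-r_i)r_i^{\alpha_i},\qquad r_i=\frac{2\sigma_i^2/d}{1+2\sigma_i^2/d+\sqrt{1+4\sigma_i^2/d}}.$$
Thus $\theta_i=\sigma_i^2+O(1/d)$, and $\nu$ is the limiting spectral distribution of $\Sigma$. If $\nu$ is not a point mass, Section 3 gives the following end points.

| Phenomenon for fixed $\gamma$ | Where it ends |
|---|---|
| KRR is optimal for $s\le1$ | As soon as $\gamma\to\infty$ |
| Periodic plateaus | $\gamma/\ln d=(1+s)\rho_{\rm pl}$ |
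| Saturation for $1<s\le2$ | $\gamma/\ln d=(1+s)\rho_{\rm sat}$, where optimality for $s\le1$ also returns |
| Multiple descent (non-lattice case) | $\gamma/\ln^2d=(1+s)\tau_*/v$ |

**Minimax optimality and saturation effect** Let half of the variances equal $1$ and half equal $4$. Then $\rho_{\rm sat}\approx2.29$. Take $s=1$, $\rho=1$ and $\varphi=-1-\ln4$ in Theorem 3.2. One finds $\beta(u)=-u$, $u_\varphi=-\ln4$, and
$$u_\varphi-u'_\varphi=\tfrac13\big(1-\ln\tfrac{32}{17}\big)>0.12 .$$
At these sample sizes, optimally tuned KRR loses a factor exceeding $d^{0.12}$ on the unit ball of its own RKHS. The loss is $n^{o(1)}$, but it is polynomial in $d$, like the saturation gap in (1).

**Periodic plateau phenomenon** In the same example $\rho_{\rm pl}=1/\ln2$, because $1+4^{-a}\ge2^{1-a}$ with equality at $a=0$. Saturation thus continues after the plateaus have gone. If the variances are evenly spread over an interval, no plateau occurs for any $\rho>0$.

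**Multiple descent behavior** For evenly spread variances, Theorem 3.5 applies. The exponent still oscillates at sample sizes $\exp(c\ln^3d)$ with small $c$, although KRR has been optimal since $\exp(C\ln^2d)$.

## 5 Conclusion

For fixed $\gamma$, plateaus, early saturation and multiple descent appear together. With unequal scales, they end at three different sample sizes, all quasi-polynomial in $d$. The optimality of KRR for $s\le1$ holds at both ends of this range and fails in between. We have not treated the critical value $\rho=\rho_{\rm sat}$, the lattice case of Theorem 3.5, or exponents $\gamma$ that grow like a power of $d$.

## A Proofs

### A.1 From risks to eigenvalues

Put $r_i=\theta_i/d$ and $\ell_\alpha=\sum_i\alpha_i\ln(1/r_i)$, so that $\mu_\alpha\asymp e^{-\ell_\alpha}$. Define
$$N(t)=\#\{\alpha:\ell_\alpha\le t\},\qquad Q(t)=\sum_\alpha e^{-2(\ell_\alpha-t)_+},\qquad B(t)=\max_\alpha e^{-s\ell_\alpha-2(t-\ell_\alpha)_+}.$$
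Since $s\le2$, we have $B(t)\le e^{-st}$.

The sum $\sum_\alpha e^{-\ell_\alpha}=\prod_i(1-r_i)^{-1}$ is bounded. Hence $N(t)\le Q(t)\lesssim e^t$, and the indices with $\ell_\alpha>2t$ contribute $O(1)$ to $Q(t)$. Also, $N(t)\ge d^j/j!$ for $j=\lfloor t/(L+\ln C_0)\rfloor$. By Assumption 2.3, $\ln N(t)\sim t$ whenever $t\asymp\ln n$.

Call sequences $m$ and $t$ *admissible* if $\ln m\sim\ln n$ and $t\sim\ln n/(1+s)$. For admissible $m$, the sequence
$$t_m=\min\{t:e^{st}N(t)\ge m\}$$
is admissible. Let $\delta=s/(1+s)$. For admissible $m$ and $t$, each of $e^{-st}$, $e^t/m$, $N(t)/m$ and $Q(t)/m$ equals $n^{-\delta+o(1)}$. We call a term *negligible* if it is $O(n^{-\delta-c})$ for some $c>0$.

**Lemma A.1 (minimax risk).** *Let $m$ and $t$ be admissible. The following bounds hold up to negligible terms.*

*(a) If $w_\alpha\in[0,1]$ vanishes for $\ell_\alpha>t$, then*
$$M(m)\le\sup_\alpha(1-w_\alpha)^2\mu_\alpha^s+\frac{1+o(1)}m\sum_\alpha w_\alpha^2.$$

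*(b) If $q_\alpha\ge0$ has finite support, $\sum_\alpha q_\alpha\mu_\alpha^{-s}\le1$, and $\max_\alpha q_\alpha\mu_\alpha^{-s}\le n^{-c}$ for some $c>0$, then*
$$M(m)\ge(1-o(1))\sum_\alpha\frac{q_\alpha}{1+mq_\alpha}.$$

*In particular,*
$$M(m)\lesssim e^{-st}+N(t)/m,\qquad M(m)\asymp e^{-st_m}.\tag{3}$$

*Proof.* (a) Boundedness of the kernel gives $\sum_{\ell_\alpha\le t}e_\alpha(x)^2\lesssim e^t$ almost everywhere. Use $m_1=\lceil m/\ln m\rceil$ observations to form the pilot estimator $g=\sum_{\ell_\alpha\le t}g_\alpha e_\alpha$, where $g_\alpha=m_1^{-1}\sum_iy_ie_\alpha(x_i)$. Then
$$\mathbb E\|g-f\|_{L^2}^2\lesssim e^{-st}+e^t/m_1=n^{-\delta+o(1)}.$$
With the other $m_2\sim m$ observations, set $\hat f_\alpha=g_\alpha+m_2^{-1}\sum_i(y_i-g(x_i))e_\alpha(x_i)$. Given $g$, this is unbiased for $f_\alpha$, and
$$\sum_\alpha w_\alpha^2\operatorname{Var}(\hat f_\alpha\mid g)\le\frac1{m_2}\sum_\alpha w_\alpha^2+\frac{Ce^t}{m_2}\|g-f\|_{L^2}^2.$$
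The last term has negligible expectation, so the estimator $\sum_\alpha w_\alpha\hat f_\alpha e_\alpha$ proves (a).

(b) Fix $\varepsilon\in(0,1)$ and draw independent coefficients $f_\alpha\sim N(0,(1-\varepsilon)q_\alpha)$. On the support of $q$, let $\Gamma$ be the prior covariance and let $\Psi=(e_\alpha(x_i))_{i,\alpha}$. By Jensen's inequality, the Bayes risk satisfies
$$\mathbb E\operatorname{tr}(\Gamma^{-1}+\Psi^\top\Psi)^{-1}\ge\operatorname{tr}(\Gamma^{-1}+mI)^{-1}\ge(1-\varepsilon)\sum_\alpha\frac{q_\alpha}{1+mq_\alpha}.$$
Bernstein's inequality for weighted $\chi^2$ variables gives $\mathbb P(f\notin\mathcal B_s)\le\exp(-c_\varepsilon n^c)$. By projection, we may assume that estimators take values in the closed convex set $\mathcal B_s$. Since $\mathbb E\|f\|_{L^2}^4=O(1)$, Cauchy–Schwarz shows that the event $f\notin\mathcal B_s$ contributes a negligible amount to their average risk. Now let $\varepsilon\downarrow0$.

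For the upper bounds in (3), take $w_\alpha=\mathbf 1\{\ell_\alpha\le t\}$, and then $t=t_m-1$. For the lower bound, take $q_\alpha=C_0^{-s}e^{-st_m}/N(t_m)$ on $\{\ell_\alpha\le t_m\}$, and note that $mq_\alpha\le1$. ∎

**Lemma A.2 (KRR).** *For admissible $m$ and $t$,*
$$\min\{B(t),Q(t)/m\}\lesssim K(m)\lesssim B(t)+Q(t)/m.\tag{4}$$

*Proof.* Set $\lambda=e^{-t}$ and $k_x=k(x,\cdot)$. Let $T=\mathbb E\,k_x\otimes k_x$, let $T_X$ be its empirical version, and put $T_\lambda=T+\lambda$. Define
$$f_\lambda=\sum_\alpha\frac{\mu_\alpha f_\alpha}{\mu_\alpha+\lambda}e_\alpha,\qquad\mathcal R_2=\|f_\lambda-f\|_{L^2}^2,\qquad\mathcal N_2=\sum_\alpha\Big(\frac{\mu_\alpha}{\mu_\alpha+\lambda}\Big)^2 .$$
Then $\sup_{\mathcal B_s}\mathcal R_2\asymp B(t)$ and $\mathcal N_2\asymp Q(t)$.

**Step 1. The risk at $\lambda$.** Put
$$A=T_\lambda^{-1/2}(T-T_X)T_\lambda^{-1/2},\qquad\zeta_i=(y_i-f_\lambda(x_i))T_\lambda^{-1/2}k_{x_i},\qquad\zeta=\frac1m\sum_i(\zeta_i-\mathbb E\zeta_i).$$
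The normal equations give $\hat f_\lambda-f_\lambda=T_\lambda^{-1/2}(I-A)^{-1}\zeta$. We have $\|T_\lambda^{-1/2}g\|_{L^2}\le\|g\|_{\mathcal H}$ and $\|T_\lambda^{-1/2}k_x\|_{\mathcal H}^2\le C_0/\lambda$. Hence $\mathbb E\|\zeta\|_{\mathcal H}^2\lesssim1/(m\lambda)$, and
$$\mathbb E\|f_\lambda+T_\lambda^{-1/2}\zeta-f\|_{L^2}^2=\Big(1+O\Big(\frac1{m\lambda}\Big)\Big)\mathcal R_2+\frac{\mathcal N_2}m.$$

Apply Lemma B.1 with $U=C_0/\lambda$ and $V=UTT_\lambda^{-1}$. Since $m\lambda=n^{\delta+o(1)}$, we get $\|A\|\le\frac12n^{-\delta/3}$ with probability at least $1-\exp(-n^{\delta/4})$. Replacing one observation changes $A$ by $O(1/(m\lambda))$. Thus the event $\Omega=\{\|A\|>n^{-\delta/3}\}$ has probability at most $\exp(-n^{\delta/4})$ even conditionally on any one observation.

On $\Omega$, use $\|(I-A)^{-1}\|\lesssim1/\lambda$ and $\|\zeta\|^2\le m^{-1}\sum_i\|\zeta_i-\mathbb E\zeta_i\|^2$. Off $\Omega$, use the Neumann series. This gives
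$$\mathbb E\|((I-A)^{-1}-I)\zeta\|_{\mathcal H}^2\lesssim\frac{n^{-2\delta/3}}{m\lambda}+\lambda^{-3}\exp(-n^{\delta/4}),$$
which is negligible. So the risk at $\lambda$ is $(1+o(1))(\mathcal R_2+\mathcal N_2/m)$, uniformly on $\mathcal B_s$. The upper bound follows.

**Step 2. Other values $\lambda'$.** The conditional variance of $\hat f_{\lambda'}$ is
$$\int k(x,X)\big(k(X,X)+m\lambda'\big)^{-2}k(X,x)\,\mu(\mathrm dx).$$
It does not depend on $f$ and is nonincreasing in $\lambda'$. By Step 1 with $f=0$, every $\lambda'\le\lambda$ has risk $\gtrsim Q(t)/m$ on every target.

For $\lambda'\ge\lambda$, take $f=\mu_\alpha^{s/2}e_\alpha$, where $\alpha$ attains $B(t)$. Let $\phi=\mu_\alpha^{1/2}e_\alpha$, a unit vector of $\mathcal H$. Jensen's inequality, applied to the expected spectral measure of $T_X$ at $\phi$, gives
$$\mathbb E\langle f-\hat f_{\lambda'},e_\alpha\rangle_{L^2}=\mu_\alpha^{s/2}\,\mathbb E\langle\phi,\lambda'(T_X+\lambda')^{-1}\phi\rangle_{\mathcal H}\ge\mu_\alpha^{s/2}\frac{\lambda}{\mu_\alpha+\lambda}.$$
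The risk is at least the square of this quantity, which is $\gtrsim B(t)$. ∎

### A.2 Facts about the eigenvalues

*Block $j$* consists of the indices with $|\alpha|=j$, and $N_j(t)$ counts those with $\ell_\alpha\le t$. Let $\Lambda_d(a)=\ln(d^{-1}\sum_i\theta_i^a)$, and define $D_d$ from $\Lambda_d$ as in Definition 3.1. On compact sets, $\Lambda_d$ and its derivatives converge uniformly to those of $\Lambda$, and $\Lambda''>0$. Put
$$Z_j(a)=\frac{(\sum_ir_i^a)^j}{j!},\qquad z_j(a)=j(L-\Lambda_d'(a)),\qquad\Phi_j^b(t)=\min_{0\le a\le b}e^{at}Z_j(a).$$
Direct substitution gives
$$\frac{Z_{j+1}(a)}{Z_j(a)}=\frac{d^{1-a}e^{\Lambda_d(a)}}{j+1},\tag{5}$$
$$e^{at}Z_j(a)=e^{jD_d(b,a)}\,e^{bt}Z_j(b)\qquad\text{at }t=z_j(b).\tag{6}$$
By (5), in the range $j=O(\gamma)$ the sequence $Z_j(a)$ increases geometrically for fixed $a<1$ and decreases geometrically for fixed $a>1$.

**Lemma A.3 (one block).** *Fix $b\ge2$. The following hold uniformly in $a\in[0,b]$ and $t\in\mathbb R$. In (a), $j=O(\gamma)$; in (b)–(d), $j\asymp\gamma$.*

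*(a) $\sum_{|\alpha|=j}e^{-a\ell_\alpha}\le2Z_j(a)$. Hence $N_j(t)\le2e^{at}Z_j(a)$.*

*(b) $N_j(t+1)-N_j(t)\lesssim\gamma^{-1/2}e^{at}Z_j(a)$.*

*(c) For a constant $C_1$ and $z=z_j(a)$, we have $N_j(z)-N_j(z-C_1)\gtrsim\gamma^{-1/2}e^{az}Z_j(a)$.*

*(d) If $t\ge z_j(a)$, then $N_j(t)\gtrsim\gamma^{-1/2}\Phi_j^a(t)$. If $t\le z_j(2)$, then $Q(t)\gtrsim\gamma^{-1/2}e^{2t}Z_j(2)$.*

*Proof.* Let $H_j=\sum_{|\alpha|=j}e^{-a\ell_\alpha}$, $P_l=\sum_ir_i^{al}$ and $r_*=\max_ir_i^a$. Newton's identity $jH_j=\sum_{l=1}^jP_lH_{j-l}$ and the inequality $P_{l+1}\le r_*P_l$ give
$$jH_j\le(P_1+(j-1)r_*)H_{j-1}.$$
Since $r_*/P_1\lesssim1/d$, we obtain $H_j\le(1+O(j^2/d))Z_j(a)$. This proves (a).

Let $Y_j$ be a sum of $j$ independent variables, each equal to $\ln(1/r_i)$ with probability $r_i^a/P_1$. Its mean is $z_j(a)$ and its variance is $j\Lambda_d''(a)$. By the multinomial theorem,
$$Z_j(a)\,\mathbb E\psi(Y_j)=\sum_{|\alpha|=j}\frac{e^{-a\ell_\alpha}\psi(\ell_\alpha)}{\prod_i\alpha_i!}.$$
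Removing the factorials adds a positive measure of mass $H_j-Z_j(a)$. Hence, for $0\le\psi\le1$,
$$\sum_{|\alpha|=j}e^{-a\ell_\alpha}\psi(\ell_\alpha)=Z_j(a)\big[\mathbb E\psi(Y_j)+O(j^2/d)\big],\tag{7}$$
and $j^2/d=o(j^{-1/2})$.

The centered summands of $Y_j$ are bounded, and their variance is bounded below. By the Berry–Esseen theorem, every unit interval has probability $O(j^{-1/2})$. By the same theorem, $(z-C_1,z]$ has probability at least $j^{-1/2}$ when $C_1$ is large. With (7), this proves (b) and (c).

If $z_j(a)\le t\le z_j(0)$, then $t=z_j(a')$ for some $a'\in[0,a]$, and (c) applies. If $t>z_j(0)$, use (c) with tilt $0$ and the monotonicity of $N_j$. Finally, if $t\le z=z_j(2)$, use $Q(t)\ge e^{-2(z-t)}N_j(z)$. This proves (d). ∎

For $b>1$, put
$$\rho(b)=\max_{0\le a\le1}\frac{1-a}{D(b,a)}.$$
This function is continuous, and $\rho(2)=\rho_{\rm sat}$. The next lemma shows that above $\rho(b)$, the steep leading part of each block is outnumbered by the preceding block.

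**Lemma A.4 (overlap of blocks).** *Let $b>1$ and $\rho>\rho(b)$. For admissible $t$ and $0\le h\le t+1$,*
$$N(t+h)\lesssim e^{bh}N(t).$$

*Proof.* Only blocks with $j\asymp\gamma$ meet $(t,t+h]$. Summing Lemma A.3(b) over unit intervals gives
$$N_j(t+h)-N_j(t)\lesssim e^{bh}\gamma^{-1/2}\Phi_j^b(t).$$
Choose $p$ with $z_p(b)\le t<z_{p+1}(b)$, so that $p/L\to\rho$. For $j\le p$, Lemma A.3(d) bounds the right side by $Ce^{bh}N_j(t)$.

For the blocks with $j>p$, (5) gives $\sum_j\Phi_j^b(t)\le2e^{bt}Z_{p+1}(b)$. For every $a\in[0,b]$, equations (5) and (6) and the inequality $t<z_{p+1}(b)$ give
$$\frac{e^{bt}Z_{p+1}(b)}{e^{at}Z_p(a)}\lesssim\exp\{(1-a)L-(p+1)D_d(b,a)\}.$$
For $a\ge1$, the exponent is nonpositive. For $a\le1$, it is nonpositive for large $d$, uniformly in $a$, because $\rho>\rho(b)$. Therefore
$$e^{bt}Z_{p+1}(b)\lesssim\Phi_p^b(t)\lesssim\gamma^{1/2}N_p(t).$$
Summing over the blocks completes the proof. ∎

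### A.3 Proof of Theorem 3.2

Put $P=d^p/p!$ and $t(u)=(p+u)L$. For fixed $j$ and $u$, uniformly for bounded $a$,
$$e^{at(u)}Z_{p+j}(a)=P\,d^{\,j+a(u-j)+\rho\Lambda(a)+o(1)}.$$

**Step 1. The profiles of $N$ and $Q$.** We claim that, for fixed $u<u'$,
$$Q(t(u))=Pd^{G_2(u)+o(1)},\qquad N(t(u))\le Pd^{G_\infty(u)+o(1)},\qquad N(t(u'))\ge Pd^{G_\infty(u)-o(1)}.\tag{8}$$

By Lemma A.3(a), block $p+j$ contributes at most $2e^{at}Z_{p+j}(a)$ to $N(t)$ for any fixed $a\ge0$. The same bound holds for its contribution to $Q(t)$ when $a\le2$.

Fix a large $J$. Use $a=0$ for $j\le-J$ and $a=2$ for $J\le j\le2p$. These blocks contribute at most $Pd^{C-J}$ in total, with $C$ independent of $J$. The later blocks have $\ell_\alpha>2t$ and contribute $O(1)$. Optimizing $a$ for each $|j|<J$ proves both upper bounds.

Lemma A.3(d) gives $Q(t)\gtrsim\gamma^{-1/2}\Phi_{p+j}^2(t)$ for every $t$, which proves the lower bound on $Q$.

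For the lower bound on $N$, let $j$ attain $G_\infty(u)$. The corresponding infimum is finite, so $u-j+\rho\ln\bar\theta\ge0$. Since $\Lambda'(b)\uparrow\ln\bar\theta$, we have $u'-j+\rho\Lambda'(b)>0$ for a large fixed $b$. Then $t(u')\ge z_{p+j}(b)$ for large $d$, and Lemma A.3(d) applies.

**Step 2. The minimax risk.** The function $G_\infty(u)+su$ is strictly increasing. So (8) yields $t_n=(p+u_\varphi+o(1))L$, and (3) gives $M(n)$.

**Step 3. The risk of KRR.** Indices supported on the two coordinates with extreme $\theta_i$ show that each block fills its range of $\ell_\alpha$ with gaps $O(1)$. Hence the points $\ell_\alpha/L-p$ converge locally, as a set, to $\mathbb Z-\rho[\xi_-,\xi_+]$. The maximum defining $B(t)$ is attained at a nearest $\ell_\alpha$ on one side of $t$. It follows that
$$B(t(u))=d^{-sp+\beta(u)+o(1)}.$$
The function $G_2-\beta$ is continuous and increases by $1+s$ when $u$ increases by one, so $u'_\varphi$ exists. At $t(u'_\varphi)$, the two terms in (4) agree up to $d^{o(1)}$. This gives $K(n)$. ∎

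### A.4 Proof of Theorem 3.3

**Step 1. The lower bound in (i).** By continuity, choose $b>2$ with $\rho<\rho(b)$. Then choose $a\in[0,1)$ with $\rho D(b,a)<1-a$. Define
$$m_p=\big\lceil e^{(s+b)z_p(b)}Z_p(b)\big\rceil .$$
For $p\asymp\gamma$, we have $\ln m_p\sim(1+s)pL$ and $m_{p+1}/m_p\asymp d^{1+s}/p$. So some $m=m_p$ with $p\sim\gamma/(1+s)$ lies in $[n,nd^{1+s}]$.

Put $t=z_p(b)$. Apply Lemma A.3(a) with tilt $a$ to the blocks below $p$, and with tilt $b$ to blocks $p,\dots,2p$. Later blocks do not contribute to $N(t)$. By (5) and (6),
$$N(t)\lesssim e^{at}Z_{p-1}(a)+e^{bt}Z_p(b)\lesssim e^{bt}Z_p(b)\big[p\,d^{a-1}e^{pD_d(b,a)}+1\big]\lesssim me^{-st}.$$
Thus $M(m)\lesssim e^{-st}$ by (3).

Choose $b'>b$ such that $(s+2)(\Lambda'(b')-\Lambda'(b))<D(b,2)$. Let $t'=z_p(b')=t-\eta_dp$, where $\eta_d=\Lambda_d'(b')-\Lambda_d'(b)$ has a positive limit. By Lemma A.3(c), some $\ell_\alpha$ is within $O(1)$ of $t'$, so $B(t')\gtrsim e^{-st'}$. Since $t'\le z_p(2)$, Lemma A.3(d) and (6) give
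$$\frac{Q(t')}m\gtrsim\gamma^{-1/2}e^{p(D_d(b,2)-2\eta_d)}e^{-st}\gtrsim e^{-st'}.$$
By (4),
$$K(m)/M(m)\gtrsim e^{s\eta_dp}\ge e^{c\gamma}.$$

This is the required lower bound unless $s>1$ and $\rho=0$. In that case, the interval $[n,nd^{1+s}]$ contains some $m=\lceil d^{(1+s)p+s}/p!\rceil$ with $p\sim\gamma/(1+s)$. By (1), $K(m)/M(m)=d^{(s-1)/2+o(1)}$.

**Step 2. The upper bound in (i).** Put $\omega=\ln(\max_i\theta_i/\min_i\theta_i)$ and $\bar L=L-\min_i\ln\theta_i$. Block $j$ lies in $[j(\bar L-\omega),j\bar L]$. Its size $S_j=\binom{d+j-1}j$ satisfies $S_{j+1}\le dS_j$.

For admissible $m$, choose $p$ with $p\bar L<t_m\le(p+1)\bar L$. The definition of $t_m$ gives $\sum_{j\le p}S_j\le me^{-st_m}$. Take $t=(p+u)\bar L$ with $u\in[0,1]$. Separating the blocks $j\le p$ from the others gives
$$Q(t)/m\lesssim e^{-st_m}\big(1+d^{2u-1}e^{2\omega p}\big),\qquad B(t)\lesssim e^{-st_m}\big(d^{s-2u}+e^{s\omega p}\big).$$
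With $u=\max\{1/2,(1+s)/4\}$, equations (3) and (4) yield
$$\mathcal E(n)\lesssim d^{(s-1)_+/2}e^{2\omega\gamma}.\tag{9}$$
Since $\gamma=O(L)$ in (i), this matches Step 1. The proof of (9) does not use Assumption 2.2.

**Step 3. Part (ii).** Choose $b\in(1,2)$ with $\rho>\rho(b)$. For admissible $t$, Lemma A.4 gives
$$Q(t)\le N(t)+\sum_{h=1}^{\lceil t\rceil}e^{-2(h-1)}N(t+h)+O(1)\lesssim N(t).$$
Taking $t=t_m-1$ in (4) gives $K(m)\lesssim e^{-st_m}\asymp M(m)$ for every admissible $m$. ∎

### A.5 Proof of Theorem 3.4

Suppose first that $\rho<\infty$. Along a subsequence, any admissible $m$ has the form in Theorem 3.2, and every $\varphi$ can occur. So a plateau of length $h$ occurs exactly when $u_\varphi=u_{\varphi+h}$ for some $\varphi$. This happens exactly when $G_\infty$ has a jump of size at least $h$.

Let $g(u)=\inf_{a\ge0}\{au+\rho\Lambda(a)\}$ and $u_0=-\rho\ln\bar\theta$. The function $g$ is concave, nondecreasing and upper semicontinuous. It equals $-\infty$ to the left of $u_0$, and it is finite and continuous to the right of $u_0$. Moreover, $g(u_0)=\rho\ln\nu(\{\bar\theta\})$.

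Since $G_\infty(u)=\max_j\{g(u+j)-j\}$, jumps can occur only on $u_0+\mathbb Z$. Their size is
$$\Big(g(u_0)-\max_{j\ge1}\{g(u_0+j)-j\}\Big)_+=\big(g(u_0)-g(u_0+1)+1\big)_+,$$
where the equality follows from concavity. By the definition of $g$, this is the positive part of
$$\sup_{a\ge0}\{1-a+\rho\ln\nu_a(\{\bar\theta\})\}.$$
The terms with $a>1$ are negative, which proves the claim.

Now let $\rho=\infty$ and $m'=\lceil md^h\rceil$. By (3), a plateau would imply $t_{m'}-t_m=o(L)$. Lemma A.4 with $b=2$ would then give
$$m'\le e^{st_{m'}}N(t_{m'})\le d^{o(1)}e^{s(t_m-1)}N(t_m-1)\le d^{o(1)}m,$$
a contradiction. ∎

### A.6 Proof of Theorem 3.5

Let $a$ solve $\sum_ir_i^a\ln(1/r_i)=t_n$. The left side is decreasing and equals $d^{1-a+o(1)}$ for fixed $a$. Since $t_n=d^{o(1)}$, we have $a\to1$. Put
$$\kappa=\sum_ir_i^a,\qquad p=\lfloor\kappa\rfloor,\qquad\Delta=L-\Lambda_d'(a),\qquad\tau_d=vp/\Delta^2.$$
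Then $t_n=\kappa\Delta$, $p\sim\gamma/(1+s)$ and $\tau_d\to\tau$.

The sequence $Z_j(a)=\kappa^j/j!$ is largest at $j=p$, and $\ln Z_p(a)\sim p$. Also, $Z_j(a)\sim Z_p(a)$ when $|j-p|=o(\sqrt p)$.

**Step 1. The counting function.** We show that, locally uniformly in $u$,
$$N(t)\sim e^{at}Z_p(a)\Delta^{-1}\vartheta_\tau(u)\qquad\text{for }t=(p+u)\Delta.\tag{10}$$

The blocks $j<p/2$ contain at most $2d^{p/2}$ indices, while the right side of (10) is $d^{(1+o(1))p}$. The blocks $j>2p$ do not contribute.

For the other blocks, sum Lemma A.3(b) over the unit intervals below $t$, using the tilt $a\pm p^{-1/2}$ with the sign of $j\Delta-t$. A second-order expansion of $\Lambda_d$ gives
$$N_j(t)\lesssim p^{-1/2}e^{at}Z_p(a)\,e^{-|t-j\Delta|/\sqrt p}.$$
Thus, for fixed $J$, the blocks with $|j-p|>J\sqrt{\tau_d}$ contribute $O(e^{-J\sqrt v})\,e^{at}Z_p(a)/\Delta$ in total.

There remain $O(J\sqrt{\tau_d})$ blocks, all with $|j-p|=o(\sqrt p)$. Apply (7) with $\psi(x)=e^{-a(t-x)}\mathbf 1\{x\le t\}$. The law of $\ln\theta_i$ under the tilt $a$ converges to the law of $\ln\theta$ under $\nu_1$, which is non-lattice and has variance $v$. So Lemma B.2 applies to step function approximations of $\psi$. The tail of $\psi$ is controlled by the $O(j^{-1/2})$ bound on unit intervals. Since $\int\psi=1/a\to1$, we obtain, uniformly over these blocks,
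$$N_j(t)=\frac{e^{at}Z_p(a)}{\Delta\sqrt{2\pi\tau_d}}\Big[e^{-(p+u-j)^2/(2\tau_d)}+o(1)\Big].$$
Summing over $j$ and letting $J\to\infty$ proves (10). When $\tau=\infty$, the sum is a Riemann sum of a Gaussian density.

**Step 2. The minimax risk up to $1+o(1)$.** Let $\lambda=\mu_0e^{-t}$, and use Pinsker's weights:
$$w_\alpha=\big(1-(\lambda/\mu_\alpha)^{s/2}\big)_+,\qquad m(t)=\lambda^{-s}\sum_\alpha w_\alpha(1-w_\alpha).$$
The function $m(t)$ is continuous and increasing for $t>0$.

By (10), $N(t-x)/N(t)\to e^{-x}$ for each fixed $x\ge0$. Take $\phi(x)=1-e^{-sx/2}$ or $\phi(x)=e^{-sx/2}-e^{-sx}$. Dominated convergence gives
$$\sum_{\ell_\alpha\le t}\phi(t-\ell_\alpha)=\int_0^\infty\phi'(x)N(t-x)\,\mathrm dx\sim N(t)\int_0^\infty\phi(x)e^{-x}\,\mathrm dx .$$
Hence $\sum_\alpha w_\alpha\sim c_1N(t)$ and $m(t)\sim c_2\lambda^{-s}N(t)$, where $c_1,c_2>0$ depend only on $s$.

Suppose that $m=m(t)$ is an integer. Apply Lemma A.1(a) with these weights, and Lemma A.1(b) with $q_\alpha=w_\alpha/(m(1-w_\alpha))$. The latter is allowed because $\sum_\alpha q_\alpha\mu_\alpha^{-s}=1$ and each term is at most $1/(m\lambda^s)=n^{-1/(1+s)+o(1)}$. Both bounds equal $(1+o(1))m^{-1}\sum_\alpha w_\alpha$. Therefore $M(m)\sim(c_1/c_2)\lambda^s$.

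Inserting (10) into $m(t)\sim c_2\lambda^{-s}N(t)$ and eliminating $t$, we find
$$R(m)=-\frac s{s+a}+\frac s{s+a}\cdot\frac{p'+\ln\vartheta_\tau(u)+o(1)}{\ln m}.\tag{11}$$
Here $p'=\ln Z_p(a)-\ln\Delta+O(1)$ does not depend on $u$, and $p'\sim p$.

**Step 3. The limit.** Take $n_0=\lceil m(p\Delta)\rceil$. Since $|t_n-p\Delta|\le\Delta$, (10) gives $n_0=nd^{O(1)}$. It also gives
$$\ln m((p+u)\Delta)=\ln n_0+(1+s)uL+o(L).$$
So the integer $m=\lceil n_0d^{(1+s)u}\rceil$ corresponds to $t=(p+u+o(1))\Delta$. Because $\ln n\sim(1+s)pL$,
$$(\ln n)\Big(\frac{p'}{\ln m}-\frac{p'}{\ln n_0}\Big)\to-u .$$
Together with (11), this proves (2).

**Step 4. The threshold.** The function $c(\tau)=\max_u\vartheta_\tau'(u)/\vartheta_\tau(u)$ is positive and continuous. It tends to $0$ as $\tau\to\infty$. It tends to $\infty$ as $\tau\to0$, since then $\vartheta_\tau(1)/\vartheta_\tau(1/2)\to\infty$.

The function $c(\tau)\vartheta_\tau-\vartheta_\tau'$ is nonnegative and not identically zero. Convolving it with a Gaussian density shows that $c(\tau')<c(\tau)$ for $\tau'>\tau$. Hence the root $\tau_*$ exists and is unique.

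The derivative of $\ln\vartheta_\tau(u)-u$ is periodic and analytic, has mean $-1$, and has maximum $c(\tau)-1$. It therefore changes sign in every period if $\tau<\tau_*$. If $\tau\ge\tau_*$, it is negative except possibly at isolated points. ∎

## B Auxiliary Results

The first result is the operator Bernstein inequality; see Fischer and Steinwart (2020, Theorem 27).

**Lemma B.1.** *Let $A_1,\dots,A_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose that $\|A_i\|\le U$ and $\mathbb EA_i^2\preceq V$, where $V$ is of trace class. For $\eta\in(0,1)$, put $x=\ln\frac{4\operatorname{tr}V}{\eta\|V\|}$. With probability at least $1-\eta$,*
$$\Big\|\frac1m\sum_iA_i\Big\|\le\frac{2Ux}{3m}+\sqrt{\frac{2\|V\|x}m}.$$

The second is the local limit theorem of Stone (1965). We include the usual proof because our summands have a law that varies with $d$.

**Lemma B.2.** *Let $P_d$ be laws on a fixed bounded interval that converge weakly to a non-lattice law of variance $v$. Let $S$ be the centered sum of $j=j_d\to\infty$ independent draws from $P_d$. For each bounded interval $I$, uniformly in $x\in\mathbb R$,*
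$$\sqrt j\,\mathbb P(S-x\in I)=\frac{|I|}{\sqrt{2\pi v}}e^{-x^2/(2vj)}+o(1).$$

*Proof.* Let $\chi_d$ be the characteristic function of a centered summand. Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. By inversion,
$$\sqrt j\,\mathbb Eg(S-x)=\frac1{2\pi}\int\hat g(z/\sqrt j)\,\chi_d(z/\sqrt j)^j\,e^{-izx/\sqrt j}\,\mathrm dz .$$
For large $d$, we have $|\chi_d(z)|\le e^{-cz^2}$ on the support of $\hat g$. Near zero this follows from Taylor's theorem. Away from zero it follows from locally uniform convergence to a non-lattice characteristic function.

Moreover, $\chi_d(z/\sqrt j)^j\to e^{-vz^2/2}$. By dominated convergence, uniformly in $x$,
$$\sqrt j\,\mathbb Eg(S-x)=\frac{e^{-x^2/(2vj)}}{\sqrt{2\pi v}}\int g+o(1).$$
Finally, $\mathbf 1_I$ lies between two such functions $g$ whose integrals are arbitrarily close, namely Selberg's minorant and majorant (see Vaaler, 1985). ∎
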